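# Storm profiles of stationary max-stable Markov chains and state-space representations of moving maxima

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-autoregressive moving average (Max-ARMA) process is a coordinate of a stationary, finite-dimensional process that is both max-stable and Markov. For Gaussian series, the analogous property essentially singles out the ARMA models. We ask what it singles out for extremes. A max-stable process is the maximum of a Poisson family of storms. We prove that in a stationary max-stable Markov chain in discrete time, of any finite order and dimension, almost every storm is either periodic or *admissible*. A storm is admissible if it decays in both directions and, for some lag $P$, the ratios of its values $P$ steps apart decrease strictly over long distances once exactly geometric tails are set aside. Conversely, every admissible profile occurs. Consequently, a moving maxima process driven by finitely many innovation sequences has a max-stable state-space representation if and only if each of its weight sequences is admissible. This class is much larger than the Max-ARMA class. It contains gamma-shaped hydrographs with a gradual rise, but no power-law recession. We also show that the storms of a non-periodic scalar chain of order $p$ share a single shape, up to local time displacements of $2p$.

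*Keywords: extreme value theory, max-stable processes, Markov chains, Max-ARMA processes, moving maxima, state-space representation.*

## 1 Introduction

The Max-ARMA processes of Davis and Resnick (1989) describe a series as the upper envelope of randomly scaled copies of one event profile. D'Arcy and Tawn (2024) derive their extremal index and their tail dependence coefficients $\chi_\kappa$, and fit them to extreme flows of the River Thames. The fitted events recede much as the observed floods do, but they reach their peaks far too quickly. A general moving maxima process can be given any profile, so one may ask what is lost by leaving the Max-ARMA class.

What is at risk is the *state*. The last $p$ values and the last $q$ innovations of a Max-ARMA$(p,q)$ process form a max-stable Markov chain. Finitely many variables, of the same kind as the data, thus summarise everything that the past says about the future. For Gaussian series the scope of this property is classical. A purely non-deterministic stationary Gaussian series is a coordinate of a finite-dimensional stationary Gaussian Markov chain exactly when it is an ARMA process (Doob, 1944; Akaike, 1974). We study the corresponding question for max-stable series.

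The closest earlier result is due to Dombry and Eyi-Minko (2014). They prove that a scalar stationary max-stable Markov chain of order one is a max-autoregressive process of order one, or its time reversal. Papastathopoulos and Strokorb (2016) show that conditional independence implies independence for max-stable vectors with a positive continuous density, so the interesting chains lie outside that class. Conditional laws of max-linear vectors are described by Wang and Stoev (2011), and conditional independence in max-linear Bayesian networks by Améndola et al. (2022). Embrechts et al. (2016) construct max-stable Markov models in space and time from a max-linear recursion. If such a recursion is assumed in finite dimensions, the possible profiles are the rational series of max-plus algebra, which are eventually geometric along arithmetic progressions (Baccelli et al., 1992).

We assume no recursion and no density, and allow any finite order and dimension. Theorems 1 and 2 identify exactly which profiles can then occur, and settle the state-space question for moving maxima with finitely many innovation sequences. The answer differs from the Gaussian one. Besides the rational profiles, there is an infinite-dimensional family governed by a coarse form of strict log-concavity. Theorem 3 shows how much of the rigidity found by Dombry and Eyi-Minko (2014) persists for scalar chains of every order. For processes with infinitely many profiles, our conditions are necessary but not sufficient.

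Section 2 defines the models and the admissible profiles. Section 3 states the results, and Section 4 applies them to some hydrograph shapes. The proofs are collected in Section 5, and Section 6 discusses what remains open.

## 2 Model definition and admissible profiles

A *site* is a pair $c=(t,i)\in\mathbb Z\times\{1,\ldots,d\}$, with time $t_c=t$ and coordinate $i$. We write $c+s=(t+s,i)$. All max-stable processes below have Fréchet margins of shape one and arbitrary positive scale. Such a process can be written as

$$W_c=\max_k f^{(k)}_c, \tag{2.1}$$

where the $f^{(k)}$ are the points of a Poisson process on the non-negative, non-zero functions of the site (de Haan, 1984). We call these functions *storms*. The intensity $\mu$ is determined by the law of $W$. It satisfies $\mu(uA)=\mu(A)/u$ and $0<\mu(f_c>1)<\infty$, and it is invariant under time shifts when $W$ is stationary. "Almost every storm" refers to $\mu$.

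The main examples are the moving maxima processes

$$X_{t,i}=\max_{l=1,\ldots,k}\ \max_{j\in\mathbb Z}\ \psi^{(l)}_{j,i}\,Z^{(l)}_{t-j},\qquad i=1,\ldots,m, \tag{2.2}$$

as in Smith and Weissman (1996). Here $k$ is finite and the $Z^{(l)}_t$ are independent unit Fréchet variables. The *profiles* $\psi^{(l)}$ are non-negative, non-zero and summable, and every coordinate has some positive weight. The storms of (2.2) are the multiples of the shifts of its profiles. A stationary Max-ARMA process has this form with $k=m=1$.

**Definition 1.** An $m$-variate process has a *state-space representation* if, for some finite $d$, it has the law of the first $m$ coordinates of a stationary $d$-variate max-stable process that is a first-order Markov chain.

**Remark 1.** Nothing is gained by allowing chains of higher finite order, since consecutive values can be stacked. Nor is anything gained by allowing max-linear functions of the state, since these can be appended as coordinates. Some restriction such as joint max-stability is essential, because the whole past of any process can be encoded in one real number.

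Fix a non-negative function $\psi$ of the site and an integer $P\ge1$. Whenever $\psi_c$ and $\psi_{c+P}$ are not both zero, define the ratio

$$\rho_c=\psi_{c+P}/\psi_c\in[0,\infty].$$

Call such a site *redundant* if

$$\rho_{c-P}=\rho_c=\rho_{c+P}=\rho_{c+2P}=\cdots\qquad\text{or}\qquad\rho_{c+P}=\rho_c=\rho_{c-P}=\rho_{c-2P}=\cdots,$$

with all the terms defined, and call it *free* otherwise. Thus an exactly geometric tail contributes its ratio only once.

**Definition 2.** A non-zero $\psi$ is *admissible* if $\psi_c\to0$ as $t_c\to\pm\infty$ and there are integers $P,K\ge1$ such that

$$\rho_a>\rho_b\qquad\text{for all free sites }a,b\text{ with }t_b-t_a\ge K. \tag{2.3}$$

The sites $a$ and $b$ may have different coordinates. Admissibility is preserved by shifting, scaling and time reversal, and by deleting coordinates if the result is non-zero. A *class modulo $Q$* is a set of sites of the form $c+Q\mathbb Z$.

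**Remark 2.** Let $\psi$ be admissible. On a class modulo $P$ without arbitrarily late free sites, $\psi$ is eventually zero or eventually geometric. Suppose instead that a class has arbitrarily late free sites. Then no ratio of $\psi$ is zero, since a site with zero ratio is free and would violate (2.3). All late sites of this class are therefore free. As $\psi$ decays, one of their ratios is less than one, and by (2.3) it bounds all sufficiently late ratios. The same holds in reverse time. Hence admissible profiles decay at least geometrically.

## 3 Profiles of max-stable Markov chains

### 3.1 Chains of any order and dimension

Our first result makes no assumption on $\mu$ beyond those of Section 2.

**Theorem 1.** *Consider a stationary $m$-variate max-stable process that is a Markov chain of order $p$. Put $d=mp$ and $L=\operatorname{lcm}(1,\ldots,d)$. Then almost every storm either has period $L$ or is admissible with $P=L^{d+1}$.*

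The constant $K$ may depend on the storm. Periodic storms do occur, because a periodic process is Markov of finite order. The next result shows that every admissible profile also occurs, as a set of coordinates of the storms of some chain.

**Theorem 2.** *The moving maxima process (2.2), with finitely many innovation sequences, has a state-space representation if and only if each of $\psi^{(1)},\ldots,\psi^{(k)}$ is admissible.*

The representation is constructed explicitly in Section 5.2. The necessity statement covers all max-stable states, including those that are not themselves moving maxima of the form (2.2).

**Remark 3.** The profiles with finitely many free sites are the finite maxima of point masses and of one-sided geometric sequences along arithmetic progressions. These are the counterparts of rational transfer functions.

For example, take a scalar profile that is positive exactly for $j\ge0$, and suppose that $\psi_{j+1}/\psi_j$ takes finitely many values. Then (2.3) allows only finitely many free sites, and the geometric tails of all classes must have the same ratio. A representation therefore exists if and only if $\psi_{j+P}=\alpha\psi_j$ for some $P$, some $\alpha<1$ and all large $j$. This is the form of a Max-ARMA recession.

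### 3.2 Scalar chains

When the observed series is itself Markov, its storms also constrain one another. Call a decaying scalar storm *normalised* if it has been scaled and shifted so that its maximum is one and is first attained at time zero.

**Theorem 3.** *Let $X$ be a scalar stationary max-stable Markov chain of order $p$. Then one of the following holds.*

1. *Almost surely, $X$ has period $\operatorname{lcm}(1,\ldots,p)$.*
2. *Almost every storm is admissible, and there is a deterministic admissible profile $\psi$ such that almost every storm $f$, once normalised, satisfies*

$$f_t\le\max_{|j|\le2p}\psi_{t+j}\quad\text{and}\quad\psi_t\le\max_{|j|\le2p}f_{t+j}\qquad\text{for all }t. \tag{3.1}$$

*In the second case, $\chi_\kappa=\lim_{u\to\infty}\Pr(X_\kappa>u\mid X_0>u)$ decays at least geometrically in $\kappa$.*

## 4 Illustrative hydrograph shapes

Table 1 applies Theorem 2 to $X_t=\max_j\psi_jZ_{t-j}$.

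| | Profile $\psi_j$ | State-space representation |
|---|---|---|
| 1 | $(j+1)^r\alpha^j$, $j\ge0$ | if and only if $r\ge0$ |
| 2 | $\alpha^j+w\beta^j$, $j\ge0$, with $w>-1$ | if and only if $w\le0$ |
| 3 | $(j+1)^{-r}$, $j\ge0$, with $r>1$ | no |
| 4 | $\exp(-j^2+e_j)$, $j\in\mathbb Z$, with $(e_j)$ bounded | yes |
| 5 | $\exp(-j^2)$ for even $j$, $\exp(-2j^2)$ for odd $j$ | no |

*Table 1: Examples with $0<\beta<\alpha<1$. Profiles 1–3 vanish for $j<0$.*

Each of profiles 1–3 is geometric, strictly log-concave or strictly log-convex. In the first two cases (2.3) holds with $P=1$. In the third, the ratios increase strictly for every $P$. For profile 4, $P=1$ gives $\log\rho_j=-2j+O(1)$. For profile 5 with $P$ even, (2.3) fails at a large odd $a$ and an even $b$ near $3a/2$. With $P$ odd, it fails at a large even $a$ and any later odd $b$.

Profile 1 with $r>0$ is the gamma hydrograph of Nash (1957). It can have a long, gradual rise, and it keeps a finite state although its recession is never exactly geometric. Profile 4 shows that the weights need not satisfy any recursion.

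A single weight can decide the matter. The profile $\alpha^j(1-2^{-j-1})$ is admissible by row 2. If $\psi_0$ is raised from $1/2$ to $1$, then $\rho_0<\alpha^P<\rho_j$ for every $P$ and every $j\ge1$. The modified process has no representation in any finite dimension.

Theorem 1 also applies beyond (2.2). For the Brown–Resnick process generated by a Gaussian random walk, the ratios $\rho_0,\rho_P,\rho_{2P},\ldots$ of a storm are independent with a common continuous law. Its storms are neither periodic nor admissible, so it has no state-space representation.

## 5 Proofs

### 5.1 Proof of Theorem 1

By stacking, it suffices to treat a first-order chain $W$ of dimension $d$. Put $D=d^2L$. We first turn the Markov property into an inequality between a storm and its own shifts. Repeating that inequality along a path of sites gives monotonicity at a fixed lag. A second use of the Markov property then bounds the length of flat stretches.

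#### Bridges

Let $\mathcal K$ be the support of the law of $W$ in the product topology, and write $\vee$ for the pointwise maximum.

**Lemma 1.** *(i) The set $\mathcal K$ contains almost every storm, and is closed under shifts, positive scalings and finite maxima.*

*(ii) A measurable property that holds almost surely for $W$ holds for $W\vee f$, for $(\Pr\otimes\mu)$-almost every $(W,f)$.*

*Proof.* Let $\mathcal S$ be the support of $\mu$, which is invariant under shifts and scalings. By (2.1), $W$ is a pointwise limit of finite maxima of elements of $\mathcal S$. Conversely, fix finitely many elements of $\mathcal S$, a finite set of sites and $\varepsilon>0$. The storms exceeding $\varepsilon$ somewhere on that set form a Poisson process of finite intensity. With positive probability, this process consists of one storm close to each chosen element that exceeds $\varepsilon$ there. So $\mathcal K$ is the closure of the set of finite maxima of elements of $\mathcal S$, which gives (i).

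If $\Pr(W\in A)=0$, the Mecke formula (Last and Penrose, 2017) gives

$$\mathrm E\int 1\{W\vee f\in A\}\,\mu(\mathrm df)=\mathrm E\sum_k1\{W\in A\}=0,$$

which is (ii). ∎

**Lemma 2.** *Almost every storm $f$ has the following property. If $f_a,f_b>0$ and $t_a\le t\le t_b$, there is a site $c$ at time $t$ with $f_c>0$ and*

$$\frac{y_c}{f_c}\le\max\Big\{\frac{y_a}{f_a},\frac{y_b}{f_b}\Big\}\qquad\text{for all }y\in\mathcal K. \tag{5.1}$$

We call $c$ a *bridge* for $(a,b)$ at time $t$. The proof separates an exponential factor by rescaling, an idea used by Dombry and Eyi-Minko (2014) and Papastathopoulos and Strokorb (2016).

*Proof.* If $t=t_a$ or $t=t_b$, take $c=a$ or $c=b$. Otherwise, let $C$ be the set of sites at time $t$. Let $\Pr_u$ refer to the Poisson process with intensity $u\mu$. This only multiplies $W$ by $u$ in law, so $W$ is Markov under each $\Pr_u$.

Almost surely each $W_c$, $c\in C$, is attained by a unique storm. Call these storms *leading*, let $N\le d$ be their number, and let $W^+$ be their maximum. The multivariate Mecke formula gives two facts (see Dombry and Eyi-Minko, 2013).

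- Given the leading storms, the others form a Poisson process with intensity $u\mu$ restricted to $\{f_C<W_C\}$, where the inequality is coordinatewise.
- The law of the leading storms under $\Pr_u$ has density $u^N\exp\{(1-u)\Lambda(W_C)\}$ with respect to their law under $\Pr_1$. Here $\Lambda(x)=\mu(f_c\ge x_c\text{ for some }c\in C)$.

In particular, the laws of $W_C$ under the $\Pr_u$ are equivalent, and

$$\Pr\nolimits_u(W_a\le y,\,W_b\le z\mid W_C=x)=e^{-u\,\mu(f_C<x;\ f_a>y\text{ or }f_b>z)}\ \frac{\mathrm E_1[u^N1\{W_a^+\le y,\,W_b^+\le z\}\mid x]}{\mathrm E_1[u^N\mid x]}.$$

The last factor is a rational function of $u$. By the Markov property, the left side is the product of its two marginals, for almost every $x$ and all positive rational $u,y,z$. Wherever it is positive, it follows that

$$u\mapsto\exp\{u\,\mu(f_C<x,\ f_a>y,\ f_b>z)\}$$

agrees with a rational function on the positive rationals. The measure in the exponent must then be zero.

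Almost surely, the conditional probability at $x=W_C$ is positive for all rational $y>W_a$ and $z>W_b$. Hence $\mu(f_C<W_C,\ f_a>W_a,\ f_b>W_b)=0$ almost surely. By Fubini's theorem, for almost every $f$ the open set

$$O_f=\{y:\ y_C>f_C,\ y_a<f_a,\ y_b<f_b\}$$

has probability zero, and so does not meet $\mathcal K$.

Suppose that no $c\in C$ is a bridge. After rescaling, each $c\in C$ then has some $y^c\in\mathcal K$ with $y^c_c>f_c$, $y^c_a<f_a$ and $y^c_b<f_b$. When $f_c=0$, a small multiple of a positive element of $\mathcal K$ will do. Then $\bigvee_cy^c\in\mathcal K\cap O_f$, a contradiction. There are only countably many triples $(a,b,t)$, so the lemma follows. ∎

From now on, $f$ is a storm in $\mathcal K$ with the property of Lemma 2. For $\sigma\in\mathbb R$, define the tilted storm and, when $f_c>0$, its increments:

$$f^\sigma_c=e^{-\sigma t_c}f_c,\qquad v^\sigma_c(s)=\log(f^\sigma_{c+s}/f^\sigma_c)\in[-\infty,\infty).$$

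Taking $y$ in (5.1) to be a shift of $f$ shows that a bridge satisfies

$$v^\sigma_c(s)\le\max\{v^\sigma_a(s),v^\sigma_b(s)\}\qquad\text{for all }s\in\mathbb Z,\ \sigma\in\mathbb R. \tag{5.2}$$

The next lemma collects cycles of equal length along a path, as in the periodicity theory of max-plus matrices (Baccelli et al., 1992).

**Lemma 3.** *Let $c_0,\ldots,c_D$ be sites at which $f$ is positive, with $t_{c_k}=t_{c_0}+kQ$. Put*

$$A_k=\{j\ge1:\ v^\sigma_{c_k}(jQ)\ge0\}.$$

*Suppose that (a) $A_0\supseteq A_1\supseteq\cdots\supseteq A_D$, and (b) $l-k\in A_k$ whenever $k<l$ and $c_k,c_l$ have the same coordinate. Then $L\in A_0$.*

*Proof.* Divide the path into $dL$ consecutive stretches of $d$ steps. Each stretch contains a pair $k<l$ with the same coordinate and $l-k\le d$. Some value $j=l-k$ therefore occurs in at least $L$ stretches. For such a pair, (b) gives $j\in A_k$. Moreover, $n\in A_l$ implies $n+j\in A_k$, because

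$$v^\sigma_{c_k}((n+j)Q)=v^\sigma_{c_k}(jQ)+v^\sigma_{c_l}(nQ).$$

Working backwards through $L/j$ of these pairs, and using (a) between them, gives $L\in A_0$. ∎

#### Recurrent storms

The shift is invertible and preserves the $\sigma$-finite measure $\mu$, so the storm space splits into a conservative part and a dissipative part (Aaronson, 1997, Chapter 1). Dombry and Kabluchko (2017) study this decomposition for max-stable processes.

On the dissipative part, the sum of an integrable function along the orbit is finite almost everywhere. Applying this to $1\{\max_if_{0,i}>\varepsilon\}$ shows that $f_c\to0$ as $t_c\to\pm\infty$.

On the conservative part, Poincaré recurrence shows that almost every $f$ is the pointwise limit of its shifts along some sequence $s_n\to\infty$, and also along some sequence tending to $-\infty$. We show that such an $f$ is periodic.

Let $f_a>0$. One site $c$ at time $t_a+1$ is a bridge for $(a,a+s_n)$ for infinitely many $n$. Passing to the limit in (5.2) gives $v^0_c\le v^0_a$. Repeating this step produces a path $a=c_0,\ldots,c_D$ along which the functions $v^0_{c_k}$ are non-increasing. Condition (a) of Lemma 3 thus holds with $Q=1$ and $\sigma=0$.

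If $c_k=c$ and $c_l=c+j$, the inequality $v^0_{c+j}\le v^0_c$ reads

$$f_{c+s+j}\le(f_{c+j}/f_c)\,f_{c+s}\qquad\text{for all }s.$$

If $f_{c+j}<f_c$, this coordinate would tend to zero, contrary to recurrence. So (b) holds, and $f_{a+L}\ge f_a$. In reverse time we obtain $f_{a-L}\ge f_a$. Hence $f$ has period $L$.

For the rest of the proof, $f_c\to0$ as $t_c\to\pm\infty$.

#### Modes

A class is *$\sigma$-bounded* if $f^\sigma$ is bounded on it. A *$\sigma$-mode* of a class is a site where $f^\sigma$ attains a positive maximum over that class.

**Lemma 4.** *Let $f_a>0$, and suppose that the class of $a$ modulo $Q$ is $\sigma$-bounded.*

*(i) If $b$ is the last $\sigma$-mode of some class modulo $Q$ and $t_a\le t_b-QD$, then $f^\sigma_{a+QL}\ge f^\sigma_a$.*

*(ii) If $b$ is the first $\sigma$-mode of some class modulo $Q$ and $t_a\ge t_b+QD$, then $f^\sigma_{a-QL}\ge f^\sigma_a$.*

*In particular, the times of the last $\sigma$-modes of two classes modulo $Q$ differ by less than $QD$.*

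*Proof.* For (i), put $c_0=a$ and let $c_{k+1}$ be a bridge for $(c_k,b)$ at time $t_a+(k+1)Q$. Since $v^\sigma_b(jQ)<0$ for $j\ge1$, (5.2) gives condition (a) of Lemma 3.

Put $H_k=\sup_{j\in\mathbb Z}v^\sigma_{c_k}(jQ)\ge0$. Then $H_0$ is finite, and $H_{k+1}\le H_k$ by (5.2). If $k<l$ and $c_k,c_l$ have the same coordinate, they lie in the same class, so

$$v^\sigma_{c_k}((l-k)Q)=H_k-H_l\ge0.$$

This is condition (b), and Lemma 3 gives (i). Part (ii) is its time reversal. The final assertion holds because a last mode $a$ has $f^\sigma_{a+QL}<f^\sigma_a$. ∎

The strict inequality in (2.3) comes from the following lemma.

**Lemma 5.** *For almost every storm, if $a$ and $b$ are the first and last $\sigma$-modes of one class modulo $Q$, for any $\sigma$ and $Q$, then*

$$t_b-t_a<2Q(D+L).$$

*Proof.* Fix $Q$ and two sites $a,b$ of one class with $t_b-t_a\ge2Q(D+L)$. There are countably many such choices. Put $P=QL$, and let $C$ be the set of sites at time $t_a+Q(D+L)$.

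Let $\ell_a(x)$ and $\ell_b(x)$ be the lower endpoints of the conditional laws of $W_a$ and $W_b$ given $W_C=x$. Let $\mathcal K'$ be the support of $(W_a,W_C,W_b)$. By the Markov property, the conditional law of $(W_a,W_b)$ is a product, so its support contains $(\ell_a(x),\ell_b(x))$. Hence, almost surely,

$$\ell_a(W_C)\le W_a,\qquad\ell_b(W_C)\le W_b,\qquad(\ell_a(W_C),W_C,\ell_b(W_C))\in\mathcal K'. \tag{5.3}$$

If $a$ and $b$ are both $\sigma$-modes, then $\sigma=\log(f_b/f_a)/(t_b-t_a)$. Define $\sigma$ by this formula whenever $f_a,f_b>0$, and put

$$f^+_c=e^{\sigma P}f_{c-P},\qquad f^-_c=e^{-\sigma P}f_{c+P}.$$

Each map $f\mapsto f^\pm$ multiplies $f$ by a factor that is constant on its ray, and then shifts it. By homogeneity and stationarity, preimages of $\mu$-null sets under these maps are $\mu$-null. So, by Lemma 1(ii), for almost every such $f$, property (5.3) holds almost surely for both $W\vee f^+$ and $W\vee f^-$.

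Take such an $f$, and suppose that $a$ and $b$ are its first and last $\sigma$-modes. Then $f^+_a<f_a$ and $f^-_b<f_b$. The sites $c\in C$ are of two kinds, according to their class modulo $Q$.

- *The class is $\sigma$-bounded.* Both parts of Lemma 4 apply to whichever of $c-P,c,c+P$ carry positive values. So $f^\sigma$ is equal at all three, and $f^+_c=f^-_c=f_c$.
- *The class is not $\sigma$-bounded.* The functions $\frac12e^{-\sigma s}f_{\cdot+s}$, $s\in Q\mathbb Z$, belong to $\mathcal K$. They are smaller than $f$ at $a$ and $b$, and their values at $c$ are unbounded.

By Lemma 1(i), there is therefore positive probability that $W_a<f_a$, that $W_b<f_b$, and that $W_c>f^+_c\vee f^-_c$ at every site of the second kind. On this event $W\vee f^+$ and $W\vee f^-$ take a common value $x$ on $C$. Applying (5.3) to each gives

$$\ell_a(x)\le W_a\vee f^+_a<f_a,\qquad\ell_b(x)\le W_b\vee f^-_b<f_b.$$

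Let $c\in C$ be a bridge for $(a,b)$. By (5.2) its class is $\sigma$-bounded, so $x_c\ge f_c$. But (5.1) extends by continuity to $\mathcal K'$. Applied to the point $(\ell_a(x),x,\ell_b(x))$, it gives $x_c<f_c$, a contradiction. ∎

#### Tails

Define the *rate* of a class $\Gamma$ by

$$\lambda(\Gamma)=\limsup_{c\in\Gamma,\ t_c\to\infty}t_c^{-1}\log f_c\in[-\infty,0].$$

Suppose that $f$ is not identically zero on $\Gamma$ and that $\lambda(\Gamma)<\sigma\le0$. Then $f^\sigma$ tends to zero at both ends of $\Gamma$, so there is a last $\sigma$-mode. Its time $m_\Gamma(\sigma)$ is a non-increasing step function of $\sigma$. We distinguish three mutually exclusive types of class:

- $\Gamma$ is *null* if $f$ eventually vanishes on it;
- $\Gamma$ is *geometric*, with *pole* $\lambda$, if $f^\lambda$ is eventually a positive constant on it;
- $\Gamma$ is *curved* if $\lambda(\Gamma)<0$ and $m_\Gamma(\sigma)\to\infty$ as $\sigma\downarrow\lambda(\Gamma)$.

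**Lemma 6.** *(i) If some class is curved, with rate $\lambda_*$, then every class on which $f$ is not identically zero has rate at least $\lambda_*$, with equality exactly when it is curved.*

*(ii) Every class modulo $L^d$ is null, geometric or curved.*

*Proof.* For (i), let $\Gamma_0$ be curved, and let $\Gamma$ be a class on which $f$ is not identically zero, with $\lambda(\Gamma)\le\lambda_*$. A last mode remains a last mode of its own subclass when the modulus is multiplied. Lemma 4, with a common modulus, therefore shows that $m_\Gamma-m_{\Gamma_0}$ is bounded on $(\lambda_*,0]$. So $m_\Gamma(\sigma)\to\infty$ as $\sigma\downarrow\lambda_*$. This forces $\lambda(\Gamma)=\lambda_*$ and makes $\Gamma$ curved. Exchanging the roles of two curved classes shows that they have equal rates.

We prove (ii) in three steps.

*Step 1. If $\lambda\le0$ and $f^\lambda$ is eventually non-increasing along a class $\Gamma$, then either $\Gamma$ is geometric with pole $\lambda$, or $\lambda(\Gamma)<\lambda$.*

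Let $Q$ be the modulus, and suppose that $f^\lambda$ is not eventually constant on $\Gamma$. Then $\Gamma$ has a last $\lambda$-mode $a$. It also has arbitrarily late *drops*, meaning sites $b$ with $v^\lambda_b(Q)<0$. For a late drop $b$, both $v^\lambda_a(jQ)$ and $v^\lambda_b(jQ)$ are negative for all $j\ge1$.

Choose bridges for $(a,b)$ at the times $t_a,t_a+Q,\ldots,t_a+dQ$. Two of them share a coordinate, say $c$ and $c+jQ$ with $1\le j\le d$. By (5.2), $v^\lambda_c(jQ)<0$. Only finitely many pairs of sites are available at these times, so

$$v^\lambda_{c+jQ}(-jQ)=-v^\lambda_c(jQ)\ge\varepsilon$$

for some $\varepsilon>0$ that does not depend on $b$. As $v^\lambda_a(-jQ)\le0$, (5.2) gives $v^\lambda_b(-jQ)\ge\varepsilon$.

Thus every late drop is preceded, within $d$ steps, by a drop of size at least $\varepsilon/d$. Iterating backwards from arbitrarily late drops shows that any $d$ consecutive late sites of $\Gamma$ contain such a drop. Hence $\lambda(\Gamma)\le\lambda-\varepsilon/(d^2Q)$, which completes the step.

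Lemma 4(ii), with $\sigma=0$ and $Q=1$, shows that $f$ is eventually non-increasing along each class modulo $L$. Since $f$ decays, Step 1 implies that all rates are negative.

*Step 2. There are at most $d$ distinct poles, over all classes and moduli.*

Let $\lambda$ be a pole, and take $a$ in the constant part of a corresponding class. As $f^\lambda\to0$ in the past, all the sites $a+nQ$, $n\ge0$, are $\lambda$-modes modulo $Q$ when $Q$ is a large multiple of the modulus. By (5.2), a bridge between two of them is also a $\lambda$-mode modulo $Q$. So such a mode exists at every late time.

If there were $d+1$ poles, we could use a common $Q$. At each late time, some site would then be a mode for two different poles. For a given class and a given pair of poles, at most one site can have this property, since the slope of $\log f$ between two such sites would equal both poles. There are finitely many classes and pairs, so this is impossible.

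*Step 3. Conclusion.*

Let $\Gamma$ be a class modulo $Q$ that is neither null nor curved, and put $\lambda=\lambda(\Gamma)$. Then $m_\Gamma\le N$ on $(\lambda,0]$ for some $N$. Lemma 4(ii) gives

$$f_c\le e^{\sigma QL}f_{c-QL}\qquad\text{for }c\in\Gamma,\ t_c\ge N+QD,\ \lambda<\sigma\le0.$$

Let $\sigma\downarrow\lambda$. Since $\Gamma$ is not null, $\lambda$ is finite, and $f^\lambda$ is eventually non-increasing along every subclass modulo $QL$. By Step 1, each subclass is geometric with pole $\lambda$ or has a smaller rate. At least one subclass has rate $\lambda$, so $\lambda$ is a pole.

Suppose that a class $\Gamma_d$ modulo $L^d$ is of none of the three types, and let $\Gamma_k\supseteq\Gamma_d$ be its class modulo $L^k$. No $\Gamma_k$ is null or geometric, and by (i) none is curved. Then $\lambda(\Gamma_0)>\cdots>\lambda(\Gamma_d)$ are $d+1$ poles, contradicting Step 2. ∎

#### Admissibility

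Put $Q=L^d$ and $P=QL$, and take all classes modulo $Q$. By Lemma 6(ii), every sufficiently late free site lies in a curved class.

Suppose that (2.3) fails for every $K$. Then there is a sequence of pairs of free sites with $t_b-t_a\to\infty$ and $\rho_a\le\rho_b$. After passing to a subsequence, and reversing time if necessary, we may assume that $t_b\to\infty$. So curved classes exist. Fix one, with rate $\lambda_*$ and mode function $m(\sigma)$. By Lemma 6, each class on which $f$ is not identically zero is either curved with rate $\lambda_*$ or geometric with a pole above $\lambda_*$.

At a jump of $m$, its two adjacent values are the times of the first and last modes for one value of $\sigma$. By Lemma 5 the jumps are bounded. For large $t_b$, we can therefore find $\lambda_*<\sigma'<\sigma<0$ such that

$$t_b-QD-2Q(D+L)\le m(\sigma')=m(\sigma)\le t_b-QD.$$

Along our sequence, $\sigma\to\lambda_*$. Lemma 4(ii), applied to $b+P$, gives

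$$\rho_b\le e^{\sigma'P}<e^{\sigma P}.$$

We obtain a contradiction by showing that $\rho_a\ge e^{\sigma P}$ eventually.

If $f_a=0$, then $\rho_a=\infty$. If $f_a>0$ and the class of $a$ is curved, the bound follows from Lemma 4(i), because $t_a\le m(\sigma)-QD$ eventually.

There remains the case where $f_a>0$ and the class of $a$ is geometric. Choose a time $N$ by which all geometric classes have reached their eventual form. Fix $\sigma_0>\lambda_*$, below all their poles, with $m(\sigma_0)\ge N+QD$. Then $\rho_c\ge e^{\sigma_0P}$ at each site of a geometric class with $t_c\ge N$. By Lemma 4(i), the same bound holds at every other site with $t_c=N$ and $f_c>0$.

If $t_a<N$, let $e$ be the last $\sigma_0$-mode of our curved class, and let $c$ be a bridge for $(a,e)$ at time $N$. Then

$$0\le v^{\sigma_0}_c(P)\le\max\{v^{\sigma_0}_a(P),v^{\sigma_0}_e(P)\},\qquad v^{\sigma_0}_e(P)<0.$$

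So $\rho_a\ge e^{\sigma_0P}$ whatever the time of $a$. Since $\sigma<\sigma_0$ eventually, the proof of Theorem 1 is complete. ∎

### 5.2 Proof of Theorem 2

Suppose that (2.2) has a representation $W$. Its storm intensity is the image of that of $W$ under deletion of the extra coordinates, with zero images discarded. The multiples of $\psi^{(l)}$ have positive mass, and $\psi^{(l)}$ is not periodic. By Theorem 1, $\psi^{(l)}$ is admissible.

For the converse we need two lemmas.

**Lemma 7.** *A stationary max-stable Markov chain $W$ of finite order remains one if any of the following coordinates is appended, where $0<\alpha<1$:*

- *a finite maximum of positive multiples of variables $W_{t+j,i}$;*
- *$\max_{j\ge0}\alpha^jW_{t-j,i}$;*
- *$\max_{j\ge0}\alpha^jW_{t+j,i}$.*

*Proof.* These operations preserve stationarity and max-stability. Appending a lagged coordinate, or $Y_t=\max_{j\ge0}\alpha^jW_{t-j,i}$, leaves the filtration unchanged. The next appended value is a function of finitely many recent values and of $W_{t+1}$; for instance, $Y_{t+1}=\alpha Y_t\vee W_{t+1,i}$. So the Markov property persists. That property is invariant under time reversal, which covers leads and the third operation. Finally, a function of the current state can always be appended. ∎

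For a sequence $\phi$ that is positive on $\mathbb Z$ or on a right half-line, and zero elsewhere, its *ratios* are $\phi_{n+1}/\phi_n$. We take them to be $\infty$ whenever $\phi_n=0$.

**Lemma 8.** *Let $\phi$ be such a sequence. Suppose that it is summable and that its ratios $r_n$ are strictly decreasing where finite. Let $\phi^1,\ldots,\phi^h$ be sequences of the same support type whose $n$th ratios lie in $[r_{n+M},r_{n-M}]$, for a fixed $M$ and all $n$. Then the process with coordinates*

$$G_t=\max_s\phi_{t-s}Z_s,\qquad U_{t,i}=\max_s\phi^i_{t-s}Z_s\quad(i=1,\ldots,h)$$

*is a Markov chain of finite order.*

*Proof.* The ratio bounds make each $\phi^i$ summable. Almost surely each maximum is attained at a unique index, which we call its *winner*. Let $w(t)$ be the winner of $G_t$.

*The winners are ordered.* We have

$$r_{t-w(t)}\le G_{t+1}/G_t\le r_{t-w(t+1)}.$$

If $G_{t+1}/G_t=r_{t-s}$ for some $s$, put $\tau_t=s$. Almost surely, this happens only when $w(t)=w(t+1)=s$, and then $Z_s=G_t/\phi_{t-s}$. Otherwise, let $\tau_t\in\mathbb Z+\frac12$ separate the indices $s$ with $r_{t-s}<G_{t+1}/G_t$ from the rest. In both cases $\tau_t$ is a function of $(G_t,G_{t+1})$, and

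$$w(t)\le\tau_t\le w(t+1). \tag{5.4}$$

Multiplying the ratio bounds gives, for $n<n'$,

$$\phi^i_n\phi_{n'+M}\le\phi^i_{n'}\phi_{n+M},\qquad\phi^i_{n'}\phi_{n-M}\le\phi^i_n\phi_{n'-M}.$$

These are likelihood ratio orderings in the sense of Karlin (1968). They imply that the winner $s$ of any coordinate at time $t$ satisfies

$$w(t-M)\le s\le w(t+M). \tag{5.5}$$

For $G$ this follows from (5.4). For $U_{t,i}$, suppose that $s>s'=w(t+M)$. Multiplying $\phi^i_{t-s}Z_s>\phi^i_{t-s'}Z_{s'}$ by $\phi_{t+M-s'}Z_{s'}>\phi_{t+M-s}Z_s$ contradicts the first ordering. The second ordering gives the other bound in the same way.

*The conditional law factorises.* Let $C$ be the set of sites with $|t_c|\le2M+1$, and write the variable at $c$ as $\max_sA_{cs}Z_s$. We describe the law of $Z$ given the values $x$ on $C$, following Wang and Stoev (2011). Put $z_s=\min_{c\in C}x_c/A_{cs}$ and $B_s=\{c\in C:A_{cs}z_s=x_c\}$, with $B_s$ empty if $z_s=\infty$.

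Almost surely, two sites share a winner exactly when $x_c/x_{c'}$ belongs to the countable set of ratios $A_{cs}/A_{c's}$. So $x$ determines the partition of $C$ into blocks with a common winner. The winner of a block $B$ lies in $J_B=\{s:B_s=B\}$.

Fix a site $c_B$ in each block. On the event that the winners are given indices $s_B\in J_B$, the values $x_{c_B}$ have joint density

$$\exp\Big(-\sum_s1/z_s\Big)\prod_B\frac1{x_{c_B}z_{s_B}}.$$

Given $x$, the winners are therefore chosen independently from the disjoint sets $J_B$, with probabilities proportional to $1/z_s$. Given the winners as well, the other $Z_s$ are independent and conditioned to lie below $z_s$. Thus the groups $(Z_s)_{s\in J_B}$ and the remaining individual $Z_s$ are all conditionally independent given $x$.

*The past and future use different groups.* The values $\tau^-=\tau_{-M-1}$ and $\tau^+=\tau_M$ are functions of $x$, and $\tau^-\le\tau^+$. By (5.4) and (5.5), sites before $C$ have winners at most $\tau^-$, and sites after $C$ have winners at least $\tau^+$. If $\tau^\pm$ is an integer, then $x$ determines $Z_{\tau^\pm}$. Given $x$, the past is thus a function of $(Z_s)_{s<\tau^-}$, and the future is a function of $(Z_s)_{s>\tau^+}$.

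A site with $t_c\ge0$ has its winner in $[\tau^-,\infty)$, and a site with $t_c\le0$ has its winner in $(-\infty,\tau^+]$. Each member of $J_B$ wins at $c_B$ with positive conditional probability. So no $J_B$ meets both $\{s<\tau^-\}$ and $\{s>\tau^+\}$. The past and future are therefore conditionally independent given $x$. ∎

We now build the representation. Independent chains can be placed side by side and their outputs maximised, so it suffices to treat one admissible profile $\psi$.

**Reduction to $P=1$.** Treat each non-zero sequence $n\mapsto\psi_{j+nP,i}$, $0\le j<P$, as a separate coordinate. The resulting profile is admissible at lag one, after enlarging $K$. If it has a representation, interleave $P$ independent copies of that representation. This gives a stationary max-stable chain of order $P$, with coordinates jointly distributed as $\max_n\psi_{j+nP,i}Z_{t-nP}$. The original process is a finite maximum of lags of these, so Lemma 7 applies. We may therefore assume that $P=1$ and that no coordinate of $\psi$ is identically zero.

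**Finitely many free sites.** Each coordinate of $\psi$ is then a finite maximum of point masses and one-sided geometric sequences. Apply Lemma 7, starting from the chain $(Z_t)$.

**Infinitely many free sites.** By time reversal, assume that there are arbitrarily late free sites. By Remark 2 no ratio is zero, so each coordinate is positive on $\mathbb Z$ or on a right half-line. Put $\rho_{n,i}=\infty$ wherever $\psi_{n,i}=0$.

Choose a coordinate $i_0$ in which all late sites are free. For $n\ge n_0$, with $n_0$ large, define

$$r_n=K^{-1}(\rho_{n,i_0}+\cdots+\rho_{n+K-1,i_0}).$$

By (2.3) this sequence is strictly decreasing. Extend it to $n<n_0$ as follows.

- If there are also arbitrarily early free sites, then no ratio of $\psi$ is infinite. Define $r_n$ for $n\le-n_0$ by the same averaging in a coordinate whose early sites are all free, and interpolate linearly between $-n_0$ and $n_0$.
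- Otherwise, put $r_n=\infty$ for $n<n_0$.

Let $\phi$ have ratios $r_n$. These are strictly decreasing where finite, and $\phi$ is summable by Remark 2.

For large $M$,

$$r_{n+M}\le\rho_{n,i}\le r_{n-M} \tag{5.6}$$

at every free site and every site where $\psi$ vanishes. Indeed, when $|n|$ is large, $M=2K$ suffices by (2.3) and the definition of $r_n$. The finitely many other sites are covered by increasing $M$, again using (2.3).

Fix a coordinate and omit its index. The remaining sites lie in geometric tails, and the inner end of each such tail is free. Since $r_n$ is non-increasing, only the upper bound in (5.6) can fail in a right tail, with ratio $\alpha<1$. It fails on a right half-line $H^+$. Likewise, only the lower bound can fail in a left tail, with ratio $\beta>1$, and it fails on a left half-line $H^-$.

Let $\psi'$ agree with $\psi$ between these half-lines, and have ratios $r_{n-M}$ on $H^+$ and $r_{n+M}$ on $H^-$, with the other ratios unchanged. Then $\psi'\le\psi$, and $\psi'$ satisfies the ratio bounds of Lemma 8. Whenever the corresponding tail is present, define

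$$\psi^+_n=k^+\max_{j\ge0}\alpha^j\phi_{n-M-j},\qquad\psi^-_n=k^-\max_{j\ge0}\beta^{-j}\phi_{n+M+j}.$$

By log-concavity of $\phi$, the ratios of $\psi^+$ are $\max(r_{n-M},\alpha)$. They are at least $\rho_n$ everywhere and equal to $\rho_n$ on $H^+$. We can thus choose the constant $k^+$ so that $\psi^+=\psi$ on $H^+$, and then $\psi^+\le\psi$ everywhere.

The ratios of $\psi^-$ are $\min(r_{n+M},\beta)\le\rho_n$. In the same way, we can arrange that $\psi^-\le\psi$, with equality on $H^-$. Hence

$$\psi=\psi'\vee\psi^+\vee\psi^-,$$

with absent terms omitted.

Apply Lemma 8 to $\phi$ and the sequences $\psi'$ of all coordinates. Lemma 7 then appends the moving maxima with weights $\psi^\pm$, which are geometric filters of $G$, and finally those with weights $\psi$. Stacking consecutive values gives the required first-order chain. ∎

### 5.3 Proof of Theorem 3

Apply Lemma 2 to the chain $(X_t,\ldots,X_{t+p-1})$. For almost every storm $f$ of $X$, whenever $a\le t\le b$ and $f_a,f_b>0$, there is a time $c\in[t,t+p-1]$ with $f_c>0$ for which (5.1) holds. We consider only storms that have this property, belong to the support of $X$ and satisfy Theorem 1.

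First, periodic and decaying storms cannot coexist. Let $f$ be periodic and $h$ decaying. Send $a\to-\infty$ and $b\to\infty$ through times where $f$ takes a fixed positive value. Some $c\in[1,p]$ serves for infinitely many of these pairs. Taking $y$ in (5.1) to be a shift of $h$ with $y_c>0$ gives a contradiction. So, by Theorem 1, either the first alternative holds or almost every storm is admissible.

In the latter case, let $f$ and $h$ be two normalised storms. Let $b\ge1$ with $f_b>0$, and take $c\in[1,p]$ as above for the pair $(0,b)$. With $y=h_{\cdot-c}$, (5.1) gives

$$1\le1/f_c\le\max\{h_{-c},\ h_{b-c}/f_b\}.$$

Since $h_{-c}<1$, it follows that

$$f_b\le\max_{1\le j\le p}h_{b-j}\qquad(b\ge1). \tag{5.7}$$

Let $n_f,n_h\ge0$ be the last times at which $f$ and $h$ equal one. By (5.7) and symmetry, $|n_f-n_h|\le p$. The same argument in reverse time gives

$$f_{n_f-b}\le\max_{1\le j\le p}h_{n_h-b+j}\qquad(b\ge1).$$

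Together these show that $f_t\le\max_{|j|\le2p}h_{t+j}$ for all $t$. Fixing one normalised storm as $\psi$ proves (3.1).

By Remark 2 and (3.1), there are constants $A,\varepsilon>0$ such that almost every normalised storm is bounded by $Ae^{-\varepsilon|t|}$. Take unit Fréchet margins, so that $\chi_\kappa=\mu(f_0>1,f_\kappa>1)$. The storms that first peak at time $s$, with height above $u$, have mass at most $1/u$. Hence

$$\chi_\kappa\le A\sum_{s\in\mathbb Z}\min\{e^{-\varepsilon|s|},e^{-\varepsilon|\kappa-s|}\}=O(e^{-\varepsilon\kappa/2}).\qquad∎$$

## 6 Discussion

For moving maxima with finitely many innovation sequences, a finite state has two sources. One is the geometric filter that underlies the Max-ARMA recursion. The other is strict log-concavity, which makes storms take over from one another in a fixed order and lets a single ratio locate the point of takeover. Theorem 2 and its construction show that these two mechanisms account for every such process with a state. For river flow modelling, a gradual rise is therefore compatible with a finite state, whereas a recession whose logarithm is strictly convex is not.

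The restriction to finitely many innovation sequences cannot simply be dropped. Consider a process with countably many profiles, the $n$th being constant on $\{0,\ldots,n\}$ and zero elsewhere, with heights chosen to make the total weight finite. Each profile is admissible. However, Lemma 5 with $Q=1$ bounds the length of a flat top in terms of $d$, so no representation exists. We have not determined which infinite families of admissible profiles can share one state.

Our construction also makes no attempt to minimise the dimension. Step 2 of Lemma 6 shows that it is at least the number of distinct poles of any one profile. A formula for the minimal dimension, playing the role of the Hankel rank in linear systems theory, remains open.
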